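# A COMPLEXITY DICHOTOMY FOR RANKING VERIFICATION UNDER CONTINUOUS SHARED NORMALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a feature is normalized across a pool of candidates, uncertainty in one input reaches every score. For min–max normalization and difference constraints, stability of the top-k set is known to be decidable in polynomial time. We classify all normalizers that depend continuously on a candidate's value, the pool's extrema and its empirical distribution. The setting has one bounded uncertain scalar per candidate, difference constraints, piecewise-constant scores and a tolerance on normalized values. One test determines the complexity. Split a block of candidates into halves and move them equally far in opposite directions. If a rigid shift of the block, by at most that distance, can always reproduce the effect on two other candidates, verification takes polynomial time for every fixed tolerance. Otherwise it is NP-hard for some fixed tolerance. The hardness half builds on the recent sparsest-cut gap of OpenAI, in the form given by Bonnet. With stabilized denominators, RMSNorm and signed $\ell_p$ normalization can be verified in time polynomial also in the inverse tolerance, whereas LayerNorm is hard.

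## 1 INTRODUCTION

Ranking models rarely consume raw features. They first rescale them by statistics of the candidate pool, such as the range, a norm, or the mean and standard deviation. The last two choices are the maps known in neural networks as RMSNorm (Zhang & Sennrich, 2019) and LayerNorm (Ba et al., 2016). If the raw features are uncertain, so are these statistics, and a certificate for the top-k set must account for their effect on all candidates at once.

Anonymous (2026) solved this problem for min–max normalization, with one uncertain scalar per candidate and constraints $r_u-r_v\le B_{uv}$. Their verifier computes the *pair image*, the set of normalized values that two candidates can take together. They also give linear formulations for softmax and nonnegative $\ell_1$ normalization. They list signed $\ell_1$, $\ell_2$, LayerNorm, RMSNorm and clamped denominators as cases that they do not cover.

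Their construction uses the fact that a normalized pair depends on only four raw values: its own two and the extrema. The uncovered normalizers read every coordinate. We ask which shared normalizers admit efficient complete verification, and what separates them from the others.

We answer this for the whole continuous class defined in Section 2, with completeness understood up to an arbitrarily small fixed tolerance. The answer depends only on uncertainty sets with a single degree of freedom, in which one block of candidates slides rigidly. We call the resulting condition the *slide test*.

The paper makes three contributions. First, we prove that every normalizer passing the test has a polynomial-time verifier. One list of feasible vectors, computed from the constraints alone, serves all such normalizers and all score profiles. Second, using the cut gap of OpenAI (2026) and Bonnet (2026), we turn any failure of the test into NP-hardness at a constant tolerance. Together these give the dichotomy (Theorem 3). Third, we apply the test. Centering is tractable, and so is stabilized division by the root mean square, but their composition is hard. More generally, a strictly increasing, shift-invariant normalizer that ignores the extrema is hard unless it merely recenters the data and applies a fixed function (Corollary 9).

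## 2 Shared Normalizers and Difference Uncertainty

Candidate $u\in\{1,\dots,m\}$ has a raw value $r_u$. A reference coordinate $r_0=0$ lets difference constraints express absolute bounds. A *zone* is a nonempty set

$$Z=\{r\in\mathbb R^m: r_u-r_v\le B_{uv}\ \ (0\le u,v\le m)\}\subseteq[-1,1]^m,$$

given by a rational matrix $B$. Shortest paths decide emptiness, find a rational point, and close $B$ so that $B_{uu}=0$ and $B_{uv}\le B_{uw}+B_{wv}$ (Miné, 2001). Difference constraints are preserved by coordinatewise minima $\wedge$, maxima $\vee$ and common shifts. Hence

$$r,r'\in Z,\ a\ge0\quad\Longrightarrow\quad r'\wedge(r+a)\in Z,\qquad r'\vee(r-a)\in Z. \tag{1}$$

**From raw values to normalized features.** Write $[a]$ for the unit point mass at $a$, and put $\mu_r=\frac1m\sum_{u=1}^m[r_u]$. The Wasserstein distance $W_1(\mu,\mu')$ is the supremum of $\int\psi\,d(\mu-\mu')$ over 1-Lipschitz $\psi$.

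A *normalizer* is a continuous real function $\Phi(t,\ell,h,\mu)$, defined for $-1\le\ell\le t\le h\le1$ and probability measures $\mu$ on $[\ell,h]$. It produces the features

$$z_u(r)=\Phi(r_u,\ \min r,\ \max r,\ \mu_r),$$

where the extrema range over the candidates. We measure distance in the domain of $\Phi$ by the largest of the four argument distances, using $W_1$ for the last. The domain is compact, so $\Phi$ has a nondecreasing modulus of continuity $\omega$ with $\omega(0^+)=0$. In particular, $\|z(r)-z(r')\|_\infty\le\omega(\|r-r'\|_\infty)$. The normalizer is fixed, and $m$ is part of the input.

**Profiles and tolerance.** Each candidate has a *profile*: a partition of $\mathbb R$ into finitely many intervals with rational breakpoints, each carrying a rational score. A fixed priority breaks ties. An instance consists of a zone, the profiles, the priority and a proposed top-k set $S$.

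Following Gao et al. (2012), we call a verifier *$\delta$-complete* if it always returns one of the following.

- The correct statement that $S$ is the top-k set for every $r\in Z$.
- A *$\delta$-witness*: a vector $r\in Z$ such that some feature vector within $\delta$ of $z(r)$, in maximum norm, has a different top-k set.

An exact verifier is $\delta$-complete for every $\delta$, so our lower bounds also apply to exact verification.

**Proposition 1** (Separable objectives)**.** *Let $1/\eta$ be a positive integer, and let $\psi$ be 1-Lipschitz on $[-1,1]$ with given rational values at the multiples of $\eta$. A point of $Z$ that maximizes $\int\psi\,d\mu_r$ to within $2\eta$ can be found in time polynomial in the input size and $1/\eta$.*

*Proof sketch.* On a grid, difference constraints are implications between threshold events, and the objective is linear in those events. This is the classical maximum-closure problem (Picard, 1976; Hochbaum & Naor, 1994). Appendix B.1 gives the rounding in both directions. □

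## 3 Complete Classification of Continuous Normalizers

**Why a second statistic matters.** Pin a quarter of the candidates at $-1$ and a quarter at $1$, and start the others at $0$. Now split this last block, sending half of it to each end. The pool has mean $0$ and second moment $1$.

Sliding the whole block to $1$ gives the same second moment, so RMSNorm assigns the pinned candidates the same features in both cases. Under LayerNorm, the features of candidates at $-1$ and $1$ determine both the mean and the variance. The only slide with mean $0$ leaves the block in place and has variance $1/2$. Thus no slide imitates the split.

Let $\tau_t\rho$ denote the translate of a measure $\rho$ by $t$. A *frame* is a tuple $\chi=(x,y,\ell,h)$ with $x,y\in[\ell,h]\subseteq[-1,1]$. Its *pair map* is

$$\Psi_\chi(\mu)=\big(\Phi(x,\ell,h,\mu),\ \Phi(y,\ell,h,\mu)\big).$$

**Definition 2** (Slide test)**.** A map $\Psi$ on the probability measures on $[\ell,h]$ *passes* if

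$$\Psi\big(\nu+\tfrac12\tau_{-D}\rho+\tfrac12\tau_D\rho\big)\in\big\{\Psi(\nu+\tau_t\rho):|t|\le D\big\} \tag{2}$$

for all $D>0$ and all nonnegative measures $\nu$ on $[\ell,h]$ and $\rho$ on $[\ell+D,h-D]$ of combined mass one. A normalizer passes if $\Psi_\chi$ passes for every frame.

**Theorem 3** (Verification dichotomy)**.** *Let $\Phi$ be a continuous normalizer as in Section 2.*

*(a) If $\Phi$ passes the slide test, then for every fixed $\delta>0$ it has a deterministic polynomial-time $\delta$-complete verifier. The degree of the polynomial does not depend on $\Phi$ or $\delta$.*

*(b) If $\Phi$ fails, then $\delta$-complete verification is NP-hard for some $\delta>0$. This holds for $k=1$, with two three-cell profiles and all other profiles constant.*

Part (b) uses Lemma 3 of Bonnet (2026), which we restate as Theorem 11. Part (a) rests on the next two theorems.

**Theorem 4** (Mixtures are attainable)**.** *Suppose that $\Phi$ passes. Let $\chi=(x,y,\ell,h)$ be a frame and $Z\subseteq[\ell,h]^m$ a zone. For every finite convex combination $\mu$ of measures $\mu_r$ with $r\in Z$, some $r^*\in Z$ satisfies $\Psi_\chi(\mu_{r^*})=\Psi_\chi(\mu)$.*

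**Theorem 5** (A universal test set)**.** *Let $1/\eta$ be a positive integer. In time $C(\eta)$ times a fixed polynomial in the size of $B$, one can compute a finite set $\mathcal T\subseteq Z$ with the following property. For every passing normalizer with modulus $\omega$, every $r\in Z$ and all candidates $i\ne j$, some $\hat r\in\mathcal T$ satisfies*

$$|z_u(r)-z_u(\hat r)|\le3\omega(6\eta)\qquad(u=i,j).$$

**Corollary 6** (Normalizers with one moment)**.** *Suppose that*

$$\Phi(t,\ell,h,\mu)=\varphi\Big(t,\ell,h,\int\psi(s,\ell,h)\,d\mu(s)\Big),$$

*where $\varphi$ and $\psi$ are real-valued, $\Lambda$-Lipschitz and computable to accuracy $\xi$ in time polynomial in their input size and $1/\xi$. Then $\Phi$ passes, and $\delta$-complete verification takes time polynomial in the input size, $\Lambda$ and $1/\delta$.*

**From one sliding block to every zone.** Theorem 4 reduces to merging two ordered vectors $r\le r'$. Their coordinates differ by unequal amounts, so (2) does not apply to them directly. We instead apply it repeatedly to a thin layer of mass spread over the intervals $[r_u,r'_u]$. Sliding this layer transfers weight between the two vectors. We do not control the slide $t$, but a small tilt in the layer forces the vectors closer at second order for every choice of $t$ (Appendix A).

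**From mixtures to feasible witnesses.** The top-k set differs from $S$ exactly when some $j\notin S$ outranks some $i\in S$, so it suffices to approximate pair images. After pinning the pair and the extrema, Proposition 1 approximates the convex hull of the feasible distributions by boundedly many vectors. Theorem 4 shows that taking this hull adds no normalized pairs. Applying it within a smaller zone, where similar coordinates move together, reduces witness recovery to a bounded search (Appendix B).

**From one failed test to hardness.** Place a copy of the offending block at every vertex of a graph, and require adjacent copies to have nearly equal shifts. The split is approximately feasible if the graph has two distant halves. If all large sets are adjacent, almost all copies must slide together. Appendix C derives the required gap from Theorem 11.

**Proposition 7** (Distant halves)**.** *For every fixed $\varepsilon\in(0,1/4)$ and integer $L\ge1$, a polynomial-time reduction maps a 3-CNF formula to a graph $X$ with the following properties under the uniform vertex measure.*

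- *If the formula is satisfiable, two vertex sets of measure at least $1/2-\varepsilon$ are at distance greater than $L$.*
- *Otherwise, any two vertex sets of measure at least $\varepsilon$ are at distance at most one.*

## 4 Applications: tractable and hard normalizers

Table 1 applies the test to common choices. For $\ell_p$ normalization and softmax, replacing sums by averages rescales the features by a power of $m$, which the profiles can absorb.

Table 1: Verification on zones in $[-1,1]^m$, for fixed $\varepsilon_0>0$ and rational $p\ge1$. Here $\bar\mu$ is the mean of $\mu$. "Fully polynomial" means polynomial in the input size and $1/\delta$. Hardness holds for some fixed $\delta$.

| Normalizer | $\Phi$ | Complexity |
|---|---|---|
| Clamped min–max | $(t-\ell)/\max\{\varepsilon_0,h-\ell\}$ | Fully polynomial |
| Centering | $t-\bar\mu$ | Fully polynomial |
| Mean and range | $(t-\bar\mu)/\max\{\varepsilon_0,h-\ell\}$ | Fully polynomial |
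| Softmax | $e^t/\int e^s\,d\mu$ | Fully polynomial |
| Signed $\ell_p$ (RMSNorm for $p=2$) | $t/(\varepsilon_0+\int\lvert s\rvert^p\,d\mu)^{1/p}$ | Fully polynomial |
| LayerNorm | $(t-\bar\mu)/\sqrt{\varepsilon_0+\operatorname{Var}\mu}$ | NP-hard |
| Mean absolute deviation | $(t-\bar\mu)/(\varepsilon_0+\int\lvert s-\bar\mu\rvert\,d\mu)$ | NP-hard |
| Top-half norm | $t/(\varepsilon_0+\text{mean of the larger half of the magnitudes})$ | NP-hard |

The positive rows follow from Corollary 6. Other statistics, such as trimmed means, are covered by the next criterion.

**Corollary 8** (One intermediate statistic)**.** *Suppose that $\Phi$ depends on $\mu$ only through one continuous real statistic $T(\ell,h,\mu)$. Suppose also that $T$ is monotone in stochastic order, or that its value at $(\mu+\mu')/2$ always lies between its values at $\mu$ and $\mu'$. Then $\Phi$ passes.*

*Proof.* In either case, the value of $T$ at the split lies between its values at the slides $t=-D$ and $t=D$. By continuity some slide attains it. □

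**One statistic can be hard.** For the top-half norm, take the frame $(1,1,-1,1)$, $\nu=0$, $\rho=\frac14[-\frac34]+\frac34[\frac14]$ and $D=\frac14$. Every slide has top-half mean $\frac12(\frac34-t)+\frac12(\frac14+t)=\frac12$. The split has top-half mean $\frac58$, so the test fails.

**Why the extrema are special.** Min–max normalization adjusts both location and scale and remains tractable. The next result shows that it needs the extrema to do so.

**Corollary 9** (No rescaling without extrema)**.** *Let a continuous normalizer $\Phi(t,\mu)$ ignore $\ell$ and $h$, increase strictly in $t$, and be invariant under common shifts within its domain. If it passes, then $\Phi(t,\mu)=\varphi(t-c(\mu))$ for a fixed function $\varphi$ and a statistic $c$.*

*In particular, let $c_1$ be continuous and shift-equivariant, and let $s>0$ be continuous, shift-invariant and nonconstant. Then verification for $(t-c_1(\mu))/s(\mu)$ is NP-hard at some fixed tolerance.*

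*Proof.* By shift invariance, $\varphi(t-a)=\Phi(t,[a])$ defines a strictly increasing function on $[-2,2]$. Apply Theorem 4 with $m=1$, $Z=[-1,1]$ and the frame $(t,0,-1,1)$. For finitely supported $\mu$, and by compactness for every $\mu$, there is an $a$ with

$$\Phi(t,\mu)=\varphi(t-a),\qquad\Phi(0,\mu)=\varphi(-a).$$

The second equation determines $a=c(\mu)$ independently of $t$. For the quotient in the statement, $\varphi$ is affine with slope $1/s([0])$. Passing would therefore force $s(\mu)=s([0])$ for all $\mu$, and Theorem 3(b) applies. □

This gives the other two hard rows. The LayerNorm lower bound also holds with $\varepsilon_0=0$. To see this, replace the variance by $\max\{\frac12,\operatorname{Var}\mu\}$ and apply Appendix C.4 to the example opening Section 3. The resulting zones pin at least a quarter of the candidates at each of $\pm1$. Their variance is always at least $\frac12$, so the replacement has no effect on them.

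## 5 Related work

**Verification through normalization.** Anonymous (2026) is the closest work. We take from it the supplied-profile model, the reduction to pairs, conditioning on which candidates are extreme, and the use of profiles to isolate one rectangle. For min–max, its exact algorithm is stronger than ours. Wei et al. (2023) give convex bounds for softmax. Shi et al. (2020) modify layer normalization to obtain tighter transformer certificates. Neither classifies normalizers by complexity.

**Hardness of variance and standardization.** Exact variance maximization is NP-hard over intervals (Ferson et al., 2002). Over Lipschitz functions it defines the spread constant (Alon et al., 1998), whose exact computation is NP-hard on weighted stars (Farhadi et al., 2020). Zhang et al. (2026) prove hardness at inverse-polynomial accuracy for shared standardization in a different auditing model. These results concern particular statistics. Theorem 3(b) gives a constant tolerance for every continuous normalizer that fails the test.

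**Cut gaps and proof techniques.** Our hardness source is the sparsest-cut reduction of OpenAI (2026), reweighted by Bonnet (2026). Relatives of Proposition 7 include the biclique gap of Manurangsi (2017), which assumes small-set expansion hardness, and the layered hypothesis of Bazzi & Norouzi-Fard (2015). Jansen & Ohnesorge (2026) derive a layered gap from Bonnet's lemma. Our reduction needs distances within a single undirected graph.

We use expander replacement (Papadimitriou & Yannakakis, 1991), as Bonnet does, and the induction method of Talagrand (1995). Converting any gap in a relaxation into hardness follows the pattern of Raghavendra (2008). The argument in Appendix A, where second-order progress survives an adversarial first-order step, is inspired by the games of Kohn & Serfaty (2006).

## 6 Conclusion and limitations

For continuous shared normalizers on bounded zones, the slide test separates polynomial-time verification at every fixed tolerance from NP-hardness at some tolerance. It places RMSNorm and LayerNorm on opposite sides.

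The positive results allow a tolerance, and we do not determine the complexity of exact RMSNorm verification. The constant in Theorem 5 is triply exponential in $1/\eta$, although Corollary 6 avoids this cost. Statistics that are not $W_1$-continuous, such as the median, are outside the classification. So are several uncertain features per candidate and floating-point effects. The lower bounds concern general zones and do not assert hardness for independent intervals.

## REPRODUCIBILITY STATEMENT

There are no experiments. Apart from classical tools, the only imported result is Theorem 11. It comes from recent preprints and is not reproved here. All NP-hardness claims depend on it. The algorithms and Theorem 4 do not.

## SUPPLEMENT GUIDE

Appendix A proves Theorem 4. Appendix B proves Proposition 1, Theorem 5, Theorem 3(a) and Corollary 6. Appendix C proves Proposition 7 and Theorem 3(b). Auxiliary notation is local to each appendix.

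## A MERGING FEASIBLE VECTORS

### A.1 Contracting an ordered pair

**Lemma 10** (Pair contraction)**.** *Let $\Psi$ be a continuous map from probability measures on $[\ell,h]$ to $\mathbb R^2$ that passes the slide test. Let $r\le r'$ be distinct vectors in $[\ell,h]^m$, and put*

$$E=\{u:r_u<r'_u\},\qquad d=\min_{u\in E}(r'_u-r_u),$$

$$M(a,b,p)=(1-p)\mu_{r+a\mathbf 1_E}+p\,\mu_{r'-b\mathbf 1_E}.$$

*Let $\mathcal E$ be the set of triples with $a,b\ge0$, $a+b\le d$ and $p\in[0,1]$ for which $a+b=d$ or $p\in\{0,1\}$. For every $p_0\in[0,1]$, some $(a,b,p)\in\mathcal E$ satisfies*

$$\Psi(M(a,b,p))=\Psi(M(0,0,p_0)).$$

*Proof.* The cases $p_0\in\{0,1\}$ are immediate. We may also assume that all coordinates lie in $(\ell,h)$. The general case follows by contracting both vectors toward the midpoint and taking a convergent subsequence of the resulting triples.

Fix $\zeta>0$ so small that $p_0\in(\zeta,1-\zeta)$ and all coordinates lie in $[\ell+3\zeta,h-3\zeta]$. We construct two measures with the same value of $\Psi$. In $W_1$, the first is within $O(\zeta)$ of $M(0,0,p_0)$ and the second is within $O(\zeta)$ of $M(\mathcal E)$, with absolute constants. Since $\Psi$ is uniformly continuous and $\mathcal E$ is compact, letting $\zeta\to0$ then proves the lemma.

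**Smoothing.** Fix a $C^\infty$ probability density supported in $[-\zeta,\zeta]$. Let $G$ and $H$ be the cumulative distribution functions of its convolutions with

$$\frac{1-\zeta}{m}\sum_{u\in E}[r_u]\qquad\text{and}\qquad\frac{1-\zeta}{m}\sum_{u\in E}[r'_u].$$

Write $G_a(s)=G(s-a)$, $H_b(s)=H(s+b)$ and $q=1-p$. Convolve $M(a,b,p)$ with the same density, and mix in the uniform distribution on $[\ell,h]$ with weight $\zeta$. The result has density

$$f_{a,b,p}=f_0+qG_a'+pH_b',$$

where $f_0$ does not depend on $(a,b,p)$ and is at least $\zeta/2$ on $[\ell,h]$.

Let $\mathcal R$ be the region $a\ge-\zeta$, $b\ge0$, $a+b\le d$, $\zeta\le p\le1-\zeta$. Set

$$w=\frac{\zeta}{4(1+\|G'\|_\infty)},\qquad C=1+\|G'''\|_\infty,\qquad\theta=\frac{\zeta}{16C}.$$

For $(a,b,p)\in\mathcal R$, define the density

$$\rho=w\,(G_a-H_b+\theta qG_a').$$

We have $r_u+a\le r'_u-b$ on $E$, so $G_a\ge H_b$. Hence $0\le\rho\le\zeta/4$. Moreover, $\rho$ is smooth and supported in $[\ell+\zeta,h-\zeta]$.

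**One step.** Fix a small $D\in(0,\zeta]$. We maintain a triple $(a,b,p)$ and a probability density $g$ on $[\ell,h]$ with

$$\|g-f_{a,b,p}\|_\infty\le\zeta/4. \tag{3}$$

Initially the triple is $(0,0,p_0)$ and $g=f_{0,0,p_0}$.

Suppose that the triple lies in $\mathcal R$. By (3), $g\ge\zeta/4$ on $[\ell,h]$, so $\nu=g-\frac12\tau_{-D}\rho-\frac12\tau_D\rho$ is nonnegative. The slide test supplies $t\in[-D,D]$ such that $g_{\rm new}=\nu+\tau_t\rho$ has the same value of $\Psi$ as $g$. Put

$$\sigma=\tfrac12w(D^2-t^2),\qquad e=\sigma+\theta w^2t^2,$$

and change the parameters by

$$\Delta p=wt,\qquad\Delta a=\theta wt+e/q,\qquad\Delta b=\sigma/p. \tag{4}$$

Since $\theta w\le1/2$, we have $e\ge\theta w^2D^2$ for every $t$.

In the following Taylor expansions, remainders are in maximum norm. Their constants may depend on $\zeta$, but are uniform over $\mathcal R$ and $t$. The actual density changes by

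$$\begin{aligned}
g_{\rm new}-g&=-t\rho'-\tfrac12(D^2-t^2)\rho''+O(D^3)\\
&=-wt(G_a'-H_b')-\theta wqt\,G_a''-\sigma(G_a''-H_b'')-\theta q\sigma G_a'''+O(D^3).
\end{aligned}$$

Since $\Delta a,\Delta p=O(D)$ and $\Delta b=O(D^2)$, the model density changes by

$$\begin{aligned}
f_{\rm new}-f&=-\Delta p\,(G_a'-H_b')-(q-\Delta p)\Delta a\,G_a''+p\,\Delta b\,H_b''+\tfrac12q(\Delta a)^2G_a'''+O(D^3)\\
&=-wt(G_a'-H_b')-\theta wqt\,G_a''-\sigma(G_a''-H_b'')+\tfrac12q\theta^2w^2t^2G_a'''+O(D^3).
\end{aligned}$$

The two changes differ by at most $\theta e\|G'''\|_\infty+O(D^3)$. Choose $D$ so small that this remainder is at most $\theta^2w^2D^2\le\theta e$, and that each increment in (4) has absolute value at most $\zeta$. One step then increases $\|g-f\|_\infty$ by at most $C\theta e$.

**Termination.** Repeat the step while the triple lies in $\mathcal R$. The quantity $a-\theta(p-p_0)$ starts at zero and grows by $e/q\ge e$ in each step. Up to and including the last step, it is at most $d+\zeta+\theta\le4$. Thus the values of $e$ sum to at most $4$, and the accumulated error is at most $4C\theta=\zeta/4$. This proves (3) inductively. The lower bound on $e$ shows that the process stops.

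At all times $b\ge0$ and $a\ge\theta(p-p_0)\ge-\zeta$. The process therefore stops because $a+b>d$ or $p\notin[\zeta,1-\zeta]$. In both cases the final triple is within $O(\zeta)$ of $\mathcal E$. By (3), the final density is within $O(\zeta)$ of $M(\mathcal E)$ in $W_1$. The initial density is within $O(\zeta)$ of $M(0,0,p_0)$, and no step changed $\Psi$. □

### A.2 Proof of Theorem 4

The case $\ell=h$ is trivial. Otherwise write $\mu=\mathbb E\,\mu_{\mathbf r}$ for a random vector $\mathbf r$ with finitely many values in $Z$. For $s\in(0,1)$, let $r^s$ be its coordinatewise lower $s$-quantile.

Quantiles are monotone and commute with shifts, so $\mathbf r_u\le\mathbf r_v+B_{uv}$ implies $r^s_u\le r^s_v+B_{uv}$. Thus $r^s\in Z$. Also $\mu=\int_0^1\mu_{r^s}\,ds$. We may therefore assume that $\mu$ is a mixture, with positive weights, over a finite chain in $Z$.

Let $r\le r'$ be the two largest members of the chain, with combined weight $c$. Let $\nu_0$ be the contribution of the other members. The map $\Psi(\mu')=\Psi_\chi(\nu_0+c\mu')$ passes, by (2) applied to $\nu_0+c\nu$ and $c\rho$. Lemma 10 therefore lets us reweight the pair and replace it by

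$$r+a\mathbf 1_E=r'\wedge(r+a),\qquad r'-b\mathbf 1_E=r\vee(r'-b),$$

without changing the value of $\Psi_\chi$.

The new vectors belong to $Z$ by (1). They are ordered and lie between $r$ and $r'$. Either one of them has weight zero, or they differ in fewer coordinates than before. After at most $m$ repetitions the pair has become a single vector, and the chain is shorter. Induction on its length completes the proof. □

## B TEST SETS AND COMPLETE VERIFICATION

### B.1 Proof of Proposition 1

Close $B$, and round its entries up to multiples of $\eta$ to obtain $B'$. Let $Z'$ be the set of vectors with coordinates in $\eta\mathbb Z$ that satisfy $B'$, again with $r_0=0$. These vectors lie in $[-1,1]^m$. Rounding coordinates down maps $Z$ into $Z'$ and moves each point by at most $\eta$.

Conversely, given $r'\in Z'$, put $w_u=\min_{0\le v\le m}(B_{uv}+r'_v)$ for $0\le u\le m$. Closure shows that $w$ satisfies $B$, and $r'-\eta\le w\le r'$. Subtracting $w_0$ from every coordinate gives a point of $Z$ within $\eta$ of $r'$. It thus suffices to optimize exactly over $Z'$.

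Use Boolean variables for the events $r_u\ge k\eta$. The constraints are the implications

$$r_u\ge k\eta\ \Rightarrow\ r_u\ge(k-1)\eta,\qquad r_u\ge k\eta\ \Rightarrow\ r_v\ge k\eta-B'_{uv}.$$

Events for the reference coordinate, and for thresholds outside $(-1,1]$, are constants. Telescoping $\psi$ makes the objective affine in the remaining $O(m/\eta)$ variables. One minimum cut maximizes such an objective under implications (Picard, 1976). □

### B.2 Pinning a frame

Fix $i\ne j$. Enumerate all candidates $a,b$ and all closed cells of the $\eta$-grid on $[-1,1]^4$. Let $Z_{ab}$ be $Z$ with the additional constraints $r_a\le r_u\le r_b$ for all candidates $u$.

If some $r^\circ\in Z_{ab}$ has $(r^\circ_i,r^\circ_j,r^\circ_a,r^\circ_b)$ in the cell, compute one such rational point. Then fix these four coordinates of $Z_{ab}$ at their values in $r^\circ$. We call the resulting zone a *piece*. There are $O(m^2\eta^{-4})$ pieces. On each of them, $(z_i(r),z_j(r))=\Psi_\chi(\mu_r)$ for a single frame $\chi$.

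Every $r\in Z$ is within $\eta$ of a piece. Indeed, choose $a,b$ and the cell to match $r$. By (1), the vector $(r^\circ\vee(r-\eta))\wedge(r+\eta)$ lies in $Z_{ab}$. It is within $\eta$ of $r$ and agrees with $r^\circ$ on the four pinned coordinates.

### B.3 Proof of Theorem 5

Let $\mathcal L$ consist of the $3^{2/\eta}$ continuous functions on $[-1,1]$ that vanish at $-1$ and have slope $-1$, $0$ or $1$ on each grid interval. Every 1-Lipschitz function vanishing at $-1$ is uniformly within $2\eta$ of a member of $\mathcal L$. To see this, round its grid values down to multiples of $\eta$ and interpolate.

**Construction.** For every pair $i\ne j$ and every piece $F$, do the following.

1. For each $\psi\in\mathcal L$, compute a near-maximizer $w^\psi\in F$ by Proposition 1.
2. Give candidate $u$ the *type* $(\lfloor w^\psi_u/\eta\rfloor)_{\psi\in\mathcal L}$.
3. For each map $c$ from types to grid points of $[-1,1]$, test whether $F$ contains a point with $|r_u-c(\operatorname{type}u)|\le2\eta$ for all $u$. If so, add one such point to $\mathcal T$.

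The numbers of types and maps are bounded in terms of $\eta$ alone. Each test is a system of difference constraints. This gives the stated running time, and the construction does not refer to $\Phi$.

**Density.** Let $r\in F$. Approximating by $\mathcal L$ shows that every 1-Lipschitz $\psi$ satisfies

$$\int\psi\,d\mu_r\le\max_{\psi'\in\mathcal L}\int\psi\,d\mu_{w^{\psi'}}+6\eta.$$

The 1-Lipschitz functions vanishing at $-1$ form a compact convex set. By the minimax theorem, some mixture $\mu$ of the measures $\mu_{w^{\psi'}}$ has $W_1(\mu_r,\mu)\le6\eta$.

Let $F'$ be $F$ with the constraints $|r_u-r_v|\le\eta$ for candidates of equal type. This zone contains every $w^{\psi'}$. Theorem 4, applied to $F'$, gives $r^*\in F'$ with $\Psi_\chi(\mu_{r^*})=\Psi_\chi(\mu)$.

For each type, round the value of $r^*$ at one representative to the grid. The test for the resulting map $c$ is satisfied by $r^*$, so it produces $\hat r\in\mathcal T$ within $4\eta$ of $r^*$. The normalized pairs of $r$ and $\hat r$ differ by at most $\omega(6\eta)+\omega(4\eta)$. Moving an arbitrary point of $Z$ into a piece adds at most $\omega(\eta)$. □

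### B.4 Proofs of Theorem 3(a) and Corollary 6

Choose $\eta$ with $3\omega(6\eta)\le\delta/4$, where we may take $\delta$ rational, and compute $\mathcal T$. For each $\hat r\in\mathcal T$, evaluate $z(\hat r)$ to accuracy $\delta/4$. For fixed $\Phi$ and $\delta$, a finite table of values on rounded arguments suffices, by uniform continuity.

For each $i\in S$ and $j\notin S$, consider the closed square of radius $\delta/2$ around the computed pair. Check whether it meets a pair of profile cells in which $j$ outranks $i$, counting ties that the priority awards to $j$.

If it does, $\hat r$ is a $\delta$-witness. Conversely, any feasible vector that changes the top-k set has an adverse pair in one of these squares, by Theorem 5. If no square is hit, $S$ is therefore invariant. This proves Theorem 3(a).

A normalizer as in Corollary 6 passes by Corollary 8. For the running time, assume $\Lambda\ge1$. On each piece, Proposition 1 finds points $w^-$ and $w^+$ that minimize and maximize the moment to within $O(\Lambda\eta)$. Using grid values of $\psi$ computed to accuracy $\eta$ does not affect this bound.

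The piece is convex, so it contains $1/\eta+1$ equally spaced points on the segment from $w^-$ to $w^+$. Consecutive moments differ by $O(\Lambda\eta)$. Hence every moment attained on the piece is within $O(\Lambda\eta)$ of one of them. Together with Appendix B.2, these points approximate the pair image to within $O(\Lambda^2\eta)$. Use them as $\mathcal T$, with $\eta$ a sufficiently small multiple of $\delta/\Lambda^2$. □

## C HARDNESS FROM A FAILED SLIDE

### C.1 The imported cut gap

Throughout, $\pi$ denotes the uniform probability measure on the finite set under discussion. For a vertex set $U$, let $\partial U$ be its edge boundary.

**Theorem 11** (Bonnet, 2026, Lemma 3, based on OpenAI, 2026)**.** *For every fixed integer $\Gamma\ge1$, there are a constant $W$ and a polynomial-time reduction from 3-CNF formulas to graphs $J$ with nonnegative rational edge weights $w$ of total at most $W$, such that:*

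- *If the formula is satisfiable, some cut of weight at most $1$ has both sides of measure at least $c_*=1/40000$.*
- *Otherwise, $w(\partial U)\ge\Gamma\,\pi(U)(1-\pi(U))$ for every $U$.*

### C.2 Bounded degree with constant expansion

We need a bounded-degree form in which the expansion parameter does not shrink with the instance size.

**Lemma 12** (Bounded-degree gap)**.** *There are absolute constants $c_0>0$ and $\Delta\ge2$ with the following property. For all fixed $\alpha,\gamma\in(0,1/4)$, there are $\phi\in(0,1]$ and a polynomial-time reduction from 3-CNF formulas to multigraphs $G$ with $N$ vertices and maximum degree at most $\Delta$, such that:*

- *If the formula is satisfiable, some $A$ with $\pi(A)\in[c_0,1-c_0]$ has $|\partial A|\le\gamma\phi N$.*
- *Otherwise, every set of measure in $[\alpha,1-\alpha]$ has at least $\phi N$ neighbors outside itself.*

*Proof.* For every size one can construct in polynomial time a multigraph of absolutely bounded degree in which each set of at most half the vertices has at least as many boundary edges as vertices (see Papadimitriou & Yannakakis, 1991; Alon, 2021). Let $\Delta-1$ be this degree bound.

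Choose an integer $\kappa>\max\{2/c_*,\,512\Delta/(\alpha\gamma)\}$. Apply Theorem 11 with $\Gamma=\kappa^3$, and enlarge $W$ to an integer at least $\kappa$. Let $J$ have $n$ vertices. Let $d(U)$ be the sum of the weighted degrees in $U$, divided by $2W$, so that $d(U)\le1$.

**Removing a dense part.** By a minimum cut, find a set $T$ minimizing

$$w(\partial T)+\kappa^2\pi(T)-\kappa d(T).$$

Comparison with the empty set gives $w(\partial T)\le\kappa$ and $\pi(T)\le1/\kappa$. Let $\operatorname{cut}(U)$ denote cut weight in $J-T$. For $U$ disjoint from $T$, we have $w(\partial(T\cup U))\le w(\partial T)+\operatorname{cut}(U)$. Comparison with $T\cup U$ therefore gives

$$\kappa d(U)\le\operatorname{cut}(U)+\kappa^2\pi(U). \tag{5}$$

Call $\pi(U)+d(U)$ the *mass* of $U$, with both terms still measured in $J$. The total mass of $J-T$ lies in $[1/2,2]$.

We claim that, in the unsatisfiable case, every cut of $J-T$ with mass at least $\alpha/8$ on each side has weight at least $\kappa\alpha/32$. If not, (5) gives

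$$\alpha/8\le\alpha/32+(\kappa+1)\pi(U)$$

for each side $U$. Both sides then have $\pi(U)\ge\alpha/(32\kappa)$, and Theorem 11 yields $w(\partial U)\ge\kappa^2\alpha/64$. But $w(\partial U)\le\operatorname{cut}(U)+w(\partial T)\le2\kappa$. This contradicts $\kappa>128/\alpha$.

**Expander replacement.** Put $Q=n^2$. Replace each edge $e$ of $J-T$ by $\lceil Qw(e)\rceil$ parallel edges. Replace each vertex $v$ by an expander cloud with $\lceil2WQ\operatorname{mass}(v)\rceil$ vertices. At most $2WQd(v)+n$ edges meet $v$, so they can be attached to distinct vertices of its cloud.

The resulting graph $G$ has maximum degree at most $\Delta$. Each cloud has between $2WQ$ and $4WQ$ vertices per unit of mass. Hence $WQ\le N\le8WQ$. Set

$$\phi=\frac{\kappa\alpha}{256\Delta W},\qquad c_0=\frac{c_*}{8}.$$

In the satisfiable case, each side of the given cut retains mass at least $c_*/2$. Its clouds contain at least $c_*WQ\ge c_0N$ vertices. At most $2Q\le2N/W\le\gamma\phi N$ edges cross.

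In the unsatisfiable case, take a set of measure in $[\alpha,1-\alpha]$ with $b$ boundary edges. Round it to a union of clouds by majority. By expansion, the number of vertices moved is at most the number of boundary edges inside clouds. Each moved vertex meets at most one edge between clouds. The rounded cut therefore has at most $b$ edges.

If $b<\alpha N/2$, each rounded side has at least $\alpha N/2$ vertices, and so has mass at least $\alpha/8$. The claim gives $b\ge Q\kappa\alpha/32\ge\Delta\phi N$. If $b\ge\alpha N/2$, then $b\ge\Delta\phi N$ because $\kappa\le W$. Dividing by the degree bound finishes the proof. □

### C.3 Proof of Proposition 7

Put $K=\lceil5+2\ln(1/\varepsilon)\rceil$. We choose $\alpha$ and then $\gamma$ below, in terms of $\varepsilon$ and $L$ only. Take $G=(V,E)$ and $\phi$ from Lemma 12, and set

$$\lambda=\phi/3,\qquad s=\lceil K/\lambda\rceil,\qquad R=\lfloor1/(\alpha\lambda^2)\rfloor.$$

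For tuples $x,y$ of vertices, let $d(x,y)$ count the positions $k$ with $\operatorname{dist}_G(x_k,y_k)>1$. The graph $X$ has vertex set $V^R$, and distinct tuples are adjacent when $d(x,y)\le s$. Since $R$ is a constant, $X$ can be built in polynomial time.

**Satisfiable formulas.** Let $A$ be the set from Lemma 12. Let $A_L$ be the set of vertices within distance $L$ of the opposite side of its cut. Each is within distance $L-1$ of an endpoint of a cut edge, so $\pi(A_L)\le2\gamma\phi\Delta^L$. Let $n(x)$ and $n_L(x)$ count the positions of $x$ in $A$ and in $A_L$.

If $x$ and $y$ are within distance $L$ in $X$, all but $Ls$ positions satisfy $\operatorname{dist}_G(x_k,y_k)\le L$. Thus $|n(x)-n(y)|\le Ls+n_L(x)$. It follows that the two sets

$$X_\pm=\{x:\ \pm(n(x)-R\pi(A))>(L+1)s,\ \ n_L(x)\le s\}$$

are at distance greater than $L$.

The variable $n(x)$ is binomial with variance at least $Rc_0/2$. Also $s\le2K/\lambda$ and $R\ge1/(2\alpha\lambda^2)$. By the Berry–Esseen theorem, the first condition defining either set has probability at least $1/2-O(LK\sqrt\alpha)$, with an absolute constant. Choose $\alpha$ to make this at least $1/2-\varepsilon/2$.

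Markov's inequality gives

$$\pi(n_L>s)\le R\pi(A_L)/s\le6\gamma\Delta^L/\alpha.$$

Choose $\gamma$ to make this at most $\varepsilon/2$. Then $\pi(X_\pm)\ge1/2-\varepsilon$.

**Unsatisfiable formulas: one position.** For $g:V\to[e^{-\lambda},1]$, let $g^+(v)$ be the maximum of $g$ on the closed neighborhood of $v$. We show that

$$\mathbb Eg\cdot\mathbb E[1/g^+]\le1+4\alpha\lambda^2. \tag{6}$$

Let $q_1,q_2$ be the lower $\alpha$- and $(1-\alpha)$-quantiles of $g$, and put $\beta=q_2-q_1\le\lambda$. For $q_1\le t<q_2$, the set $\{g>t\}$ has measure in $[\alpha,1-\alpha]$, and $\{g^+>t\}$ is its closed neighborhood. Integrating the expansion bound over $t$ gives $\mathbb Eg^+-\mathbb Eg\ge\phi\beta$. Since $1/g-1/g^+\ge g^+-g$,

$$\mathbb E[1/g^+]\le\mathbb E[1/g]-3\lambda\beta.$$

The values of $g$ lie outside $[q_1,q_2]$ with probability at most $2\alpha$. Hence $\operatorname{Var}g\le\mathbb E(g-q_1)^2\le\lambda\beta+2\alpha\lambda^2$. For an independent copy $\tilde g$,

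$$\mathbb Eg\cdot\mathbb E[1/g]=1+\mathbb E\frac{(g-\tilde g)^2}{2g\tilde g}\le1+e^{2\lambda}\operatorname{Var}g.$$

The left side of (6) is therefore at most

$$1+e^{2\lambda}(\lambda\beta+2\alpha\lambda^2)-3e^{-\lambda}\lambda\beta.$$

As $\lambda\le1/3$, we have $e^{3\lambda}<3$ and $e^{2\lambda}<2$. This proves (6).

**Unsatisfiable formulas: all positions.** For nonempty $Y\subseteq V^k$, put $d_Y(x)=\min_{y\in Y}d(x,y)$. We prove by induction on $k$ that

$$\pi(Y)\,\mathbb E\,e^{\lambda d_Y}\le(1+4\alpha\lambda^2)^k. \tag{7}$$

The case $k=0$ is trivial. For $Y\subseteq V^k\times V$, let $Y_v$ be its section at $v$, and let $Y_*$ be the union of the sections. Define

$$g(v)=\max\{e^{-\lambda},\ \pi(Y_v)/\pi(Y_*)\}.$$

We always have $d_Y(x,v)\le d_{Y_*}(x)+1$. We also have $d_Y(x,v)\le d_{Y_{v'}}(x)$ whenever $Y_{v'}$ is nonempty and $v'$ is in the closed neighborhood of $v$. The induction hypothesis thus gives

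$$\mathbb E_x\,e^{\lambda d_Y(x,v)}\le\frac{(1+4\alpha\lambda^2)^k}{\pi(Y_*)\,g^+(v)}.$$

Average over $v$, use $\pi(Y)\le\pi(Y_*)\,\mathbb Eg$, and apply (6). This proves (7) for $k+1$.

For $k=R$, the right side of (7) is at most $e^4$. If $\pi(Y)\ge\varepsilon$, Markov's inequality gives $\pi(d_Y>s)\le e^{4-K}/\varepsilon<\varepsilon$. Every set of measure at least $\varepsilon$ therefore contains a tuple equal or adjacent to a member of $Y$. □

### C.4 Proof of Theorem 3(b)

Suppose that (2) fails for $\chi=(x,y,\ell,h)$, $\nu$, $\rho$ and $D$. The slide curve $\{\Psi_\chi(\nu+\tau_t\rho):|t|\le D\}$ is compact, so the split value is at positive distance from it.

By uniform continuity, this persists under small perturbations. Decrease $D$ slightly, and approximate the frame and the measures while keeping the support conditions. We may then assume that $\chi$ and $D$ are rational and that

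$$\nu=\frac1M\sum_k[a_k],\qquad\rho=\frac1M\sum_k[b_k],$$

with $M$ rational atoms in total. Let $z^*$ be the split value. Fix $\delta>0$ such that its distance from the slide curve exceeds $7\delta$ in maximum norm.

**The zone.** Let $\varepsilon$ be a small constant, and put $L=\lceil1/\varepsilon\rceil$. Repeat the atoms so that $M\ge1/\varepsilon$, and take $X$ from Proposition 7.

Create candidates $i$ and $j$ pinned at $x$ and $y$, and two more pinned at $\ell$ and $h$. For each vertex $\xi$ of $X$, create $M$ candidates with values $a_k$ and $b_k+t_\xi$, subject to

$$|t_\xi|\le D,\qquad|t_\xi-t_{\xi'}|\le2D/L\quad\text{for adjacent }\xi,\xi'.$$

These are difference constraints on the raw values, and $t\equiv0$ satisfies them. Every feasible vector has minimum $\ell$ and maximum $h$, so $(z_i,z_j)=\Psi_\chi(\mu_r)$. Moreover,

$$W_1\big(\mu_r,\ \nu+\mathbb E_\xi\,\tau_{t_\xi}\rho\big)=O(\varepsilon).$$

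All implied constants in this subsection are absolute.

**The two cases.** If the formula is satisfiable, let $X_-$ and $X_+$ be the distant sets, and put

$$t_\xi=\min\{D,\ -D+(2D/L)\operatorname{dist}_X(\xi,X_-)\}.$$

This choice is feasible. It equals $-D$ on $X_-$ and $D$ on $X_+$, so $\mu_r$ is within $O(\varepsilon)$ of the split measure.

If the formula is unsatisfiable, take any feasible $t$, with lower $\varepsilon$- and $(1-\varepsilon)$-quantiles $q_1$ and $q_2$. The sets $\{t\le q_1\}$ and $\{t\ge q_2\}$ both have measure at least $\varepsilon$. They are at distance at most one, so $q_2-q_1\le2D/L$. At most a $2\varepsilon$ fraction of the shifts lie outside $[q_1,q_2]$. Hence $\mu_r$ is within $O(\varepsilon)$ of the slide $\nu+\tau_{q_1}\rho$.

Choose $\varepsilon$ so that these errors change $\Psi_\chi$ by at most $\delta$. In the satisfiable case, some feasible pair $(z_i,z_j)$ is within $\delta$ of $z^*$. In the unsatisfiable case, every feasible pair is farther than $6\delta$ from $z^*$.

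**The profiles.** Choose rational intervals $I_1,I_2$ whose product contains the square of radius $3\delta$ around $z^*$ and lies inside the square of radius $4\delta$. Candidate $i$ scores $0$ on $I_1$ and $2$ elsewhere. Candidate $j$ scores $1$ on $I_2$ and $-1$ elsewhere. All other candidates score $-2$, and $S=\{i\}$.

The winner differs from $i$ exactly when the pair lies in $I_1\times I_2$. A satisfiable formula therefore yields a true counterexample, and a $\delta$-complete verifier cannot report invariance. An unsatisfiable formula yields no $\delta$-witness, so the verifier must report invariance. Its answer decides satisfiability. □
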